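# Approximate Cross Validation by One Mean Value Step: Supervised, Semi-supervised and Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate cross-validation replaces repeated training by one fit and a linear correction. Zhu and Liu stated a second-order error bound for this method in supervised, semi-supervised and pairwise learning. We give a short, self-contained proof with explicit constants. Up to an explicit second-order term, the exact and approximate scores of a fold are two values of one scalar function, and the mean value theorem compares them. The original statement admits two normalizations of the full-data objective. We prove the whole bound for the one used in the original derivation. For the other, we show that the bound is false and prove it after an explicit correction.

**KEYWORDS:** cross-validation, influence function, adjoint correction, semi-supervised learning, pairwise learning

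## 1 INTRODUCTION

The $t$-fold cross-validation (CV) score of a model costs $t$ rounds of training. Many methods estimate it from a single fit: [5, 11] treat kernel methods, [2] parametric learning, [12] manifold regularization, and [6, 7] weighted estimating equations. Zhu and Liu [17] allow both pointwise and pairwise losses. With $s$ points in the pointwise loss, $p$ points in the pairwise loss and folds of size $m$, their main result [17, Theorem 4.5] for the approximate score $t$-ACV is

$$
|t\text{-ACV}-t\text{-CV}|=O\left(\frac{m^2}{(s-m)^2}+\frac{m^2}{(s-m)(p-m)}+\frac{m^2}{(p-m)^2}\right).\tag{1}
$$

Their Theorems 4.4 and 4.6 are the supervised and pairwise versions.

Several routes lead to bounds of this kind. In [6, 17] the minimizer is differentiated repeatedly in the sample weights, and the derivatives are then bounded. The proof in [7] adapts a Fréchet differentiability argument, and [10] uses a fixed point theorem. The simplest earlier route known to us is that of Koh et al. [8] and Wilson et al. [16]. It compares the refitted model with a Newton step, compares the inverse Hessian of the fold with that of the full data, and transfers both errors to the evaluation loss. Related estimates appear in [15] for data deletion and in [14] under local assumptions.

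All these arguments establish second-order information about the parameter before turning to the score. We estimate the score directly. Our contributions are the following.

(1) **A Simpler Proof.** The analysis consists of a one-line stability estimate and the mean value theorem for one scalar function (Lemma 4.1). It uses no derivative of a minimizer, no Newton iterate and no comparison of inverse matrices.

(2) **The Full Bound.** Theorem 4.2 gives (1) in all three settings and for every $t\ge2$, with explicit constants. Only the full-data objective has to be strongly convex.

(3) **The Role of Normalization.** Two different objectives are called $F(\mathbf 1;\theta)$ in [17]. For one of them (1) fails (Proposition 6.1), and Theorem 5.1 supplies the missing term.

The scalar function is borrowed from numerical analysis. It is the Lagrangian behind the adjoint error correction of Pierce and Giles [13] and Becker and Rannacher [1]. The same cancellation is called Neyman orthogonality in statistics [4], and the multiplier is the vector that Koh and Liang [9] precompute to evaluate influence functions. The stability estimate is the standard one for strongly convex problems, as in [3, 16]. Our contribution is the reduction of (1) to these two ideas.

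Sections 2 and 3 recall the framework and the approximation. Section 4 states the error bound, Section 5 treats the second normalization, and Section 6 works out an example. Section 7 concludes. Complete proofs follow in the supplementary material, and none of them relies on a cited result.

## 2 A UNIFIED FRAMEWORK

### 2.1 A General Form

Let $\mathcal S$ and $\mathcal P$ index two sets of samples, of sizes $s$ and $p$. Write $\ell_i(\theta)=\ell_s(z_i;\theta)$ for the pointwise loss and $\ell_{ij}(\theta)=\ell_p(z_i,z_j;\theta)=\ell_{ji}(\theta)$ for the symmetric pairwise loss. Fix a regularizer $R$, parameters $\gamma_S,\gamma_P,\gamma_I\ge0$ and a fold size $m$. Put

$$
a=\frac{\gamma_S}{s-m},\qquad b=\frac{\gamma_P}{(p-m)^2},\qquad \alpha=\frac m{s-m},\qquad\beta=\frac m{p-m}.
$$

The model $\hat\theta_W$ trained without a fold $W$ minimizes

$$
F_W=a\sum_{i\in\mathcal S\setminus W}\ell_i+b\sum_{i,j\in\mathcal P\setminus W}\ell_{ij}+\gamma_IR
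$$

over the parameter set $\Theta$. This is Eq. (2) of [17]. Setting all sample weights in that equation to one gives

$$
F=a\sum_{i\in\mathcal S}\ell_i+b\sum_{i,j\in\mathcal P}\ell_{ij}+\gamma_IR .
$$

Its minimizer $\hat\theta$ is the same for every fold, so it takes one round of training.

**Remark 1.** *Eq. (1) of [17] also uses the name $F(\mathbf 1;\theta)$ for the objective with denominators $s$ and $p^2$. However, Theorems 3.1 and 4.1 of [17] hold the denominators $s-m$ and $(p-m)^2$ fixed while the weights vary. The Taylor expansion there is therefore based at the minimizer of our $F$. Section 5 covers the other choice. The exact CV score is the same for both.*

### 2.2 Examples

In each setting there are $t\ge2$ folds of size $m$, and $\ell_e$ is the evaluation loss.

*2.2.1 SUPERVISED LEARNING.* The folds partition $\mathcal S$, and the score on $W$ is $f_W(\theta)=m^{-1}\sum_{i\in W}\ell_e(z_i;\theta)$. There is no pairwise term, and we set $\gamma_P=b=\beta=0$.

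*2.2.2 SEMI-SUPERVISED LEARNING.* The folds partition the labeled set $\mathcal S\subseteq\mathcal P$, and $f_W$ is as above.

*2.2.3 PAIRWISE LEARNING.* The folds partition $\mathcal P$, and $f_W(\theta)=m^{-2}\sum_{i,j\in W}\ell_e(z_i,z_j;\theta)$. There is no pointwise term, and we set $\gamma_S=a=\alpha=0$.

In all three cases $\alpha,\beta\le1$, and

$$
t\text{-CV}=\frac1t\sum_W f_W(\hat\theta_W).
$$

## 3 FAST APPROXIMATE CROSS-VALIDATION

Let $H=\nabla^2F(\hat\theta)$ and

$$
g_W=-a\sum_{i\in W}\nabla\ell_i-2b\sum_{i\in W}\sum_{j\in\mathcal P\setminus W}\nabla\ell_{ij}.
$$

The approximations in Eqs. (12), (14) and (16) of [17] all take the form

$$
t\text{-ACV}=\frac1t\sum_W\Big(f_W(\hat\theta)-\nabla f_W(\hat\theta)^{\mathrm T}H^{-1}g_W(\hat\theta)\Big).\tag{2}
$$

We use (2) only as a definition and never need its interpretation as a derivative.

## 4 ERROR ANALYSIS

Norms are Euclidean norms and the induced operator norms. The set $\Theta$ is convex, and the following conditions hold on it for all samples and folds.

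- **(A1)** $\nabla^2F\succeq\sigma I$ for some $\sigma>0$.
- **(A2)** For $k=1,2,3$, the $k$-th derivatives of $\ell_i$ and $\ell_{ij}$ have norm at most $c_k$. Also $\|\nabla^3R\|\le c_3$.
- **(A3)** $\|\nabla\ell_e\|\le c_1$ and $\|\nabla^2\ell_e\|\le c_2$.
- **(A4)** The fits are stationary: $\nabla F(\hat\theta)=0$ and $\nabla F_W(\hat\theta_W)=0$.

Conditions (A1) and (A2) come from the hypotheses of [17, Lemma 4.3], with constants of the same derivative order merged. The other two are used there without being listed: (A3) to bound the remainder in Eq. (18), and (A4) for the derivative formula in Theorem 3.1. Neither can be omitted (Remark 6).

### 4.1 Unified Error Analysis

Let $G$ be the objective of a fold and $f$ its score. For any vector $u$, the function

$$
\Phi=f-u^{\mathrm T}\nabla G
$$

equals the exact score at the refitted model, because $\nabla G$ vanishes there. For $u=H^{-1}\nabla f(\hat\theta)$, its value at $\hat\theta$ is a corrected score of the form (2). The same choice of $u$ makes $\Phi$ nearly flat between the two fits. This gives the following lemma.

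**Lemma 4.1.** *Let $F,G,f$ be twice differentiable on $\Theta$, and let $\theta_0,\theta_1\in\Theta$ satisfy $\nabla F(\theta_0)=\nabla G(\theta_1)=0$. Suppose that on $\Theta$:*

1. *$\nabla^2F\succeq\sigma I$, and $\nabla^2F$ is $M$-Lipschitz;*
2. *$\|\nabla f\|\le c_1$, and $\nabla f$ is $c_2$-Lipschitz;*
3. *$D=F-G$ satisfies $\|\nabla D\|\le c_1\eta$ and $\|\nabla^2D\|\le c_2\eta$.*

*Then $u=\nabla^2F(\theta_0)^{-1}\nabla f(\theta_0)$ has norm at most $c_1/\sigma$, and*

$$
\big|f(\theta_1)-f(\theta_0)+u^{\mathrm T}\nabla G(\theta_0)\big|\le C\eta^2,\qquad C=\frac{2c_1^2c_2}{\sigma^2}+\frac{Mc_1^3}{\sigma^3}.\tag{3}
$$

**Remark 2.** *The Newton route [8, 16] needs three estimates: the error of the Newton step, the change in the inverse Hessian, and the effect on the evaluation loss. Here one bound on $\nabla\Phi$ replaces all three. The Hessian of $G$ is never inverted, so $G$ need not be convex and $\eta$ need not be small. The usual parameter estimate follows as a special case. Taking $f(\theta)=c_1e^{\mathrm T}\theta$ over all unit vectors $e$ gives $\|\theta_1-\theta_0+\nabla^2F(\theta_0)^{-1}\nabla G(\theta_0)\|\le C\eta^2/c_1$, which has the same form as [15, Lemma 1].*

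### 4.2 Error Bounds of Approximate CV

From now on, $C$ is the constant in (3), and

$$
M=c_3(2\gamma_S+4\gamma_P+\gamma_I),\qquad \eta=\gamma_S\alpha+\gamma_P(2\beta+\beta^2).
$$

The number $\eta$ is the total weight of the losses removed with one fold.

**Theorem 4.2.** *Under (A1)–(A4), in each setting of Section 2.2 and for every partition into $t\ge2$ equal folds,*

$$
|t\text{-ACV}-t\text{-CV}|\le C\eta^2+\frac{c_1^2\gamma_P}{\sigma}\beta^2 .
$$

Since $\eta\le\gamma_S\alpha+3\gamma_P\beta$, the three bounds of [17] can be read off.

*4.2.1 SUPERVISED LEARNING.* Here $\alpha=1/(t-1)$ and $\beta=0$. The error is $O(1/(t-1)^2)$, which is [17, Theorem 4.4].

*4.2.2 SEMI-SUPERVISED LEARNING.* The error is $O(\alpha^2+\alpha\beta+\beta^2)$. This is (1), that is, [17, Theorem 4.5].

*4.2.3 PAIRWISE LEARNING.* The error is $O(m^2/(p-m)^2)$. This is [17, Theorem 4.6], whose printed condition $\gamma_P=0$ should read $\gamma_S=0$.

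**Remark 3.** *Taking $m=1$ gives the leave-one-out rates $O(s^{-2})$ and $O(s^{-2}+(sp)^{-1}+p^{-2})$. The leave-one-out formulas (13) and (15) of [17] alter $g_W$ by at most $c_1/(s(s-1))$ and $2\gamma_Pc_1/(p-1)^2$, respectively. The score changes by at most $c_1/\sigma$ times these amounts, so the rates hold for those formulas too.*

## 5 EXTENSIONS

Suppose now that the full-data model $\theta^\circ$ minimizes Eq. (1) of [17], namely

$$
F^\circ=\frac{\gamma_S}{s}\sum_{i\in\mathcal S}\ell_i+\frac{\gamma_P}{p^2}\sum_{i,j\in\mathcal P}\ell_{ij}+\gamma_IR .
$$

Let $t\text{-ACV}^\circ$ be (2) with $\theta^\circ$ and $H^\circ=\nabla^2F^\circ(\theta^\circ)$ in place of $\hat\theta$ and $H$. Passing from $F^\circ$ to $F_W$ removes some losses and also increases the weights of the others. The vector $g_W$ records only the removal. The increase contributes

$$
B=\Big(\frac1t\sum_W\nabla f_W(\theta^\circ)\Big)^{\mathrm T}(H^\circ)^{-1}\nabla F(\theta^\circ).
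$$

**Theorem 5.1.** *Assume (A1)–(A4) with $F^\circ,\theta^\circ$ in place of $F,\hat\theta$. Then*

$$
|t\text{-ACV}^\circ-B-t\text{-CV}|\le4C\eta^2+\frac{c_1^2\gamma_P}{\sigma}\beta^2 .
$$

**Remark 4.** *Thus $t\text{-ACV}^\circ$ satisfies (1) exactly when $B$ is itself of that order, whereas $t\text{-ACV}^\circ-B$ always does. Computing $B$ takes one extra linear solve and no further training.*

## 6 APPLICATIONS

We evaluate both approximations on an instance of Laplacian regularized least squares, the first example of [17].

**Example: LapRLS.** Take $\Theta=(0,1)$, $\gamma_S=\gamma_I=1$ and $R(\theta)=\theta^2$. Let every input and every label equal $1$, and use the square loss for training and evaluation. Then $\ell_i=f_W=(\theta-1)^2$. The manifold loss $\ell_{ij}$ is a multiple of $(\theta x_i-\theta x_j)^2$, so it vanishes. For any $\gamma_P\ge0$ and $p\ge s$, the assumptions hold under both normalizations with $\sigma=c_1=c_2=2$ and $c_3=0$. In fact the objective is $2$-strongly convex for all nonnegative sample weights.

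**Proposition 6.1.** *In this example, with $\alpha=1/(t-1)$,*

$$
t\text{-CV}-t\text{-ACV}=\frac{\alpha^2(6+\alpha)}{4(2+\alpha)^3}\ge\frac{\alpha^2}{18},\qquad t\text{-ACV}^\circ-t\text{-CV}=B=\frac\alpha4 .
$$

**Remark 5.** *Here $\beta\le\alpha$, so the right side of (1) has order $\alpha^2$. The first identity shows that this order is sharp. The second shows, as $t\to\infty$, that (1) is false for the uncorrected $t\text{-ACV}^\circ$.*

**Remark 6.** *Multiplying $\ell_e$ by a constant multiplies the error by that constant, so (A3) cannot be dropped. For (A4), replace $\Theta$ by $[0,1/4]$. Every fit then equals $1/4$, and (2) gives $t\text{-ACV}-t\text{-CV}=9\alpha/(8(2+\alpha))$, which is of first order.*

## 7 CONCLUSION

The second-order accuracy of approximate CV follows from the near-flatness of one Lagrangian between two nearby fits. Supervised, semi-supervised and pairwise learning differ only in the count of removed losses. The same argument identifies the first-order term that must be subtracted when the full-data and fold objectives have different denominators.

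## SUPPLEMENTARY MATERIAL

Sections S.1 and S.2 form the entire proof of the main theorem.

### S.1 Proof of Lemma 4.1

Hypotheses 1 and 2 give $\|u\|\le c_1/\sigma$. Put $r=\|\theta_1-\theta_0\|$. By strong convexity and stationarity,

$$
\sigma r\le\|\nabla F(\theta_1)-\nabla F(\theta_0)\|=\|\nabla D(\theta_1)\|\le c_1\eta .
$$

Let $\Phi=f-u^{\mathrm T}\nabla G$. The left side of (3) is $|\Phi(\theta_1)-\Phi(\theta_0)|$, and

$$
\nabla\Phi=\big[\nabla f-(\nabla^2F)u\big]+(\nabla^2D)u .
$$

The bracket vanishes at $\theta_0$ by the choice of $u$, and it is $(c_2+M\|u\|)$-Lipschitz. The mean value theorem on the segment from $\theta_0$ to $\theta_1$ therefore gives

$$
|\Phi(\theta_1)-\Phi(\theta_0)|\le\Big((c_2+M\|u\|)\,r+c_2\eta\|u\|\Big)\,r\le C\eta^2 .\qquad\blacksquare
$$

### S.2 Proof of Theorem 4.2

Fix a fold $W$. By the symmetry of $\ell_{ij}$,

$$
F-F_W=a\sum_{i\in W}\ell_i+2b\sum_{i\in W}\sum_{j\in\mathcal P\setminus W}\ell_{ij}+Q,\qquad Q=b\sum_{i,j\in W}\ell_{ij}.\tag{4}
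$$

The coefficients on the right are nonnegative and sum to $am+2bm(p-m)+bm^2=\eta$. Those of $F$ sum to $\gamma_S(1+\alpha)+\gamma_P(1+\beta)^2+\gamma_I$, so $\|\nabla^3F\|\le M$. By (A1)–(A4), Lemma 4.1 applies with $G=F_W$, $f=f_W$, $\theta_0=\hat\theta$ and $\theta_1=\hat\theta_W$.

Differentiating (4) gives

$$
g_W+\nabla F=\nabla F_W+\nabla Q .\tag{5}
$$

Since $\nabla F(\hat\theta)=0$, the summand of (2) for $W$ equals

$$
\big[f_W(\hat\theta)-u^{\mathrm T}\nabla F_W(\hat\theta)\big]-u^{\mathrm T}\nabla Q(\hat\theta).
$$

The bracket is within $C\eta^2$ of $f_W(\hat\theta_W)$ by the lemma. The last term has absolute value at most $(c_1/\sigma)\,bm^2c_1=c_1^2\gamma_P\beta^2/\sigma$. Averaging over the folds completes the proof. $\blacksquare$

### S.3 Proof of Theorem 5.1

The difference

$$
F-F^\circ=\alpha\,\frac{\gamma_S}{s}\sum_{i\in\mathcal S}\ell_i+(2\beta+\beta^2)\,\frac{\gamma_P}{p^2}\sum_{i,j\in\mathcal P}\ell_{ij}
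$$

has total weight $\eta$. By (4), $F^\circ-F_W$ is then a combination of losses whose coefficients have absolute sum at most $2\eta$. Also $\|\nabla^3F^\circ\|\le M$. Hence Lemma 4.1 applies to $F^\circ,F_W,f_W$ at the points $\theta^\circ,\hat\theta_W$, with $2\eta$ in place of $\eta$ and $u=(H^\circ)^{-1}\nabla f_W(\theta^\circ)$.

By (5), $t\text{-ACV}^\circ-B$ is the average over $W$ of

$$
\big[f_W(\theta^\circ)-u^{\mathrm T}\nabla F_W(\theta^\circ)\big]-u^{\mathrm T}\nabla Q(\theta^\circ).
$$

The bracket is within $4C\eta^2$ of $f_W(\hat\theta_W)$. The last term again has absolute value at most $c_1^2\gamma_P\beta^2/\sigma$. $\blacksquare$

### S.4 Proof of Proposition 6.1

For every fold, $F_W=F^\circ=(\theta-1)^2+\theta^2$. Thus $\hat\theta_W=\theta^\circ=1/2$ and $t\text{-CV}=1/4$. At $\theta^\circ$ we have $H^\circ=4$, $\nabla f_W=-1$, $g_W=\alpha$ and $\nabla F=-\alpha$. It follows that $t\text{-ACV}^\circ=1/4+\alpha/4$ and $B=\alpha/4$.

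Next, $F=(1+\alpha)(\theta-1)^2+\theta^2$, so $\hat\theta=1-1/(2+\alpha)$ and $H=2(2+\alpha)$. At $\hat\theta$ we have $\nabla f_W=-2/(2+\alpha)$ and $g_W=2\alpha/(2+\alpha)$. Therefore

$$
t\text{-CV}-t\text{-ACV}=\frac14-\frac1{(2+\alpha)^2}-\frac{2\alpha}{(2+\alpha)^3}=\frac{\alpha^2(6+\alpha)}{4(2+\alpha)^3},
$$

which is at least $\alpha^2/18$ because $0<\alpha\le1$. $\blacksquare$
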